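# A Dimension-Counting Proof of Second-Order Convergence of an Exterior Point Method for $C^{1,1}$ Problems

Claude

*Autonomous unpublished manuscript*

We give a short proof of Yang's convergence theorems for constrained minimization with $C^{1,1}$ data. If the initial penalty function is inf-compact and the penalized values of the iterates are bounded above, then second-order stationary points of the penalty problems accumulate only at feasible points. Each such point at which the active gradients are linearly independent satisfies the first-order conditions and the second-order condition on the tangent subspace. The proof rests on the fact that $r$ homogeneous linear equations in $r+1$ unknowns have a nonzero solution. It uses no generalized chain rule, stability theorem, projection, or matrix inverse. When the iterates are local minima, it applies to every penalty exponent $p>1$.

## 1. Introduction

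A penalty method replaces a constrained problem by a sequence of unconstrained ones, and one wants to know which optimality conditions survive in the limit. For twice continuously differentiable data, Auslender [4] showed that second-order necessary conditions do. Yang [13, Theorems 4.1 and 4.2] extended this to $C^{1,1}$ data, that is, to functions with locally Lipschitz gradients, assuming linear independence of the active gradients.

The central step is to approximate a direction $u$, tangent to the active constraints at the limiting point $a$, by directions $u_n$ tangent to their level sets at the iterates $x_n$. Yang obtains $u_n$ by projection and proves convergence with two stability theorems of Dantzig *et al.* [7]. Later work on $C^2$ problems under weaker constraint qualifications uses semicontinuity properties of set-valued maps, notably of the tangent subspaces; see [1, 2, 8]. The shortest earlier argument known to us is the one in Bertsekas [5, Section 3.1.1], which is written for $C^2$ data but adapts to this step. It shows that the matrix $G_n$ of active gradients at $x_n$ eventually has full rank, and then uses the convergence of $(G_nG_n^T)^{-1}$ in the formula

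$$u_n=u-G_n^T(G_nG_n^T)^{-1}G_nu .$$

Our aim is to replace all of this by a count of dimensions. If $r$ constraints are active, we take for $u_n$ *any* unit tangent vector at $x_n$ in the fixed $(r+1)$-dimensional space spanned by the unit vector $u$ and the active gradients at $a$. Such a vector exists whatever the rank of $G_n$, and its only possible limits are $\pm u$. The sign does not matter to a quadratic form. Thus we need no persistence of rank, no control of an inverse, and no formula for $u_n$.

We also avoid the other main ingredient of [13], a chain rule for generalized Hessians. Along a tangent direction the constraints change only by $O(t^2)$, so one derivative of the outer penalty is enough. For local minima of the penalty functions, this extends the range of exponents from $p\ge2$ to $p>1$.

The individual devices are classical. Normalizing the multipliers of a penalty sequence is the method of McShane [12]; see also [9]. Intersecting subspaces by counting dimensions is the usual proof of the Courant–Fischer theorem [11], and Arutyunov [3] obtains second-order conditions by keeping track of codimensions along a penalty sequence. Second-order conditions for penalty functions on tangent directions appear in Coleman and Conn [6]. What we contribute is the simplified proof that results from combining these ideas with the above choice of subspace.

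Section 2 states the two standard properties of the generalized Hessian that we take from the literature. Section 3 treats local minima of composite functions. In Section 4 we state the general convergence theorem and apply it to the exterior point method. The convergence theorem is proved in Section 5, independently of Section 3.

## 2. The Generalized Hessian

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $\psi:\mathbb R^d\to\mathbb R$ be $C^{1,1}$. Its generalized Hessian $\partial^2\psi(x)$ is the convex hull of all limits of $\nabla^2\psi(x_i)$, where $x_i\to x$ through points of twice differentiability. This set is nonempty. The definition and the following properties are due to Hiriart-Urruty *et al.* [10].

1. The map $\partial^2\psi$ is locally bounded and has closed graph. That is, if $x_n\to x$ and $M_n\in\partial^2\psi(x_n)$, then a subsequence of $\{M_n\}$ converges to an element of $\partial^2\psi(x)$.

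2. (Taylor's formula.) For $x,v\in\mathbb R^d$ there are a point $\xi$ on the segment $[x,x+v]$ and $M\in\partial^2\psi(\xi)$ such that
$$\psi(x+v)=\psi(x)+\langle\nabla\psi(x),v\rangle+\tfrac12\langle Mv,v\rangle .$$

Property 1 alone suffices for Yang's two convergence theorems. Property 2 serves only to handle local minima of the penalty functions.

## 3. Composite Functions along Tangent Directions

Let $c_0,\dots,c_s$ be $C^{1,1}$ functions on $\mathbb R^d$, and fix $x$ and $v$. Apply Property 2 to each $c_k$ with increment $tv$, and then apply Property 1. We obtain matrices $M_k\in\partial^2c_k(x)$ and a sequence $t\downarrow0$, common to all $k$, along which

$$c_k(x+tv)-c_k(x)=t\langle\nabla c_k(x),v\rangle+\frac{t^2}{2}\langle M_kv,v\rangle+o(t^2). \tag{3.1}$$

**Proposition 3.1.** *Let $c=(c_0,\dots,c_s)$, and let $\Theta:\mathbb R^{s+1}\to\mathbb R$ be differentiable at $c(x)$ with gradient $y$. If $x$ is a local minimum of $\Theta\circ c$, then $\sum_k y_k\nabla c_k(x)=0$. Moreover, for each $v$ orthogonal to all the $\nabla c_k(x)$, there are $M_k\in\partial^2c_k(x)$ with $\sum_k y_k\langle M_kv,v\rangle\ge0$.*

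*Proof.* The first assertion says that the gradient of $\Theta\circ c$ vanishes at $x$. For the second, the terms of order $t$ in (3.1) are zero. Hence, along the sequence chosen there,

$$0\le\Theta(c(x+tv))-\Theta(c(x))=\frac{t^2}{2}\sum_k y_k\langle M_kv,v\rangle+o(t^2).$$

Divide by $t^2$ and let $t\downarrow0$. ∎

## 4. Convergence of the Exterior Point Method

We study the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (1\le i\le m),\qquad h_j(x)=0\ \ (1\le j\le l),$$

with all functions $C^{1,1}$ on $\mathbb R^d$. Denote its feasible set by $C$, put $s=m+l$, and write

$$(c_0,c_1,\dots,c_s)=(f,g_1,\dots,g_m,h_1,\dots,h_l).$$

A *multiplier* is a vector $y=(y_0,\dots,y_s)$ with $y_0=1$ and $y_1,\dots,y_m\ge0$.

Fix $a\in C$ and let $K=\{k\ge1:c_k(a)=0\}$. The remaining indices $k\ge1$ are called *inactive*. The *linear independence condition* at $a$ says that the vectors $\nabla c_k(a)$, $k\in K$, are linearly independent. With this same set $K$, define for every $x\in\mathbb R^d$

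$$\Phi(x)=\{v\in\mathbb R^d:\langle\nabla c_k(x),v\rangle=0\ \text{ for all }k\in K\}.$$

Consider the following conditions on a pair $(x,y)$:

$$\sum_{k=0}^s y_k\nabla c_k(x)=0; \tag{4.1}$$

$$\text{for each }v\in\Phi(x)\text{ there are }M_k\in\partial^2c_k(x)\text{ with }\ \sum_{k=0}^s y_k\langle M_kv,v\rangle\ge0. \tag{4.2}$$

As in [13], the point $a$ satisfies the *first- and second-order necessary conditions* if (4.1) and (4.2) hold at $(a,y)$ for some multiplier $y$ whose inactive components are zero.

The following general convergence theorem is proved in the Appendix.

**Theorem 4.1.** *Let the linear independence condition hold at $a\in C$. Let $x_n\to a$, and let $y^n$ be multipliers with $y^n_k\to0$ for each inactive $k$. If every pair $(x_n,y^n)$ satisfies* (4.1) *and* (4.2), *then $a$ satisfies the first- and second-order necessary conditions. If at each $x_n$ the matrices in* (4.2) *can be chosen independently of $v$, then the same is true at $a$.*

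This contains [13, Theorem 4.1]. The second-order hypothesis there is the inequality in (4.2) for all $v\in\mathbb R^d$, with added terms of the form $\varphi^n_k(\langle\nabla c_k(x_n),v\rangle)$, where $k\in K$ and $\varphi^n_k(0)=0$. These terms vanish on $\Phi(x_n)$. Unlike that theorem, Theorem 4.1 lets the matrices at $x_n$ depend on $v$, as they do in the application below.

We turn to the exterior point method. Let $p>1$, and let $\{\rho_n\}_{n\ge0}$ and $\{\gamma_n\}_{n\ge0}$ be nonnegative nondecreasing sequences tending to $+\infty$. The penalty functions are

$$\phi_n(x)=f(x)+\rho_n\sum_{i=1}^m[\max\{g_i(x),0\}]^p+\gamma_n\sum_{j=1}^l|h_j(x)|^p .$$

With a point $x_n$ we associate the multiplier

$$y^n_0=1,\qquad y^n_i=p\rho_n[\max\{g_i(x_n),0\}]^{p-1},\qquad y^n_{m+j}=p\gamma_n|h_j(x_n)|^{p-1}\operatorname{sgn}h_j(x_n). \tag{4.3}$$

For $p\ge2$ we also put, with $0^0=1$,

$$\kappa^n_i=\begin{cases}p(p-1)\rho_n\,g_i(x_n)^{p-2},& g_i(x_n)\ge0,\\ 0,& g_i(x_n)<0,\end{cases}\qquad \kappa^n_{m+j}=p(p-1)\gamma_n|h_j(x_n)|^{p-2}.$$

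We then call $x_n$ *second-order stationary* for $\phi_n$ if $(x_n,y^n)$ satisfies (4.1) and, for each $v\in\mathbb R^d$, there are $M_k\in\partial^2c_k(x_n)$ with

$$\sum_{k=0}^s y^n_k\langle M_kv,v\rangle+\sum_{k=1}^s\kappa^n_k\langle\nabla c_k(x_n),v\rangle^2\ge0. \tag{4.4}$$

These are conditions (4.10) and (4.11) of [13], except that the factor $\operatorname{sgn}h_j(x_n)$ is omitted there. The proof of case (a) below does not use the values of $y^n_{m+j}$, so it covers both versions.

**Theorem 4.2.** *Let $\phi_0$ be inf-compact, that is, let its sublevel sets be compact. Let $\{x_n\}$ satisfy $\beta:=\sup_n\phi_n(x_n)<\infty$, and suppose that either*

(a) *$p\ge2$ and each $x_n$ is second-order stationary for $\phi_n$, or*

(b) *$p>1$ and each $x_n$ is a local minimum of $\phi_n$.*

*Then $\{x_n\}$ is bounded and all its limiting points are feasible. Every limiting point at which the linear independence condition holds satisfies the first- and second-order necessary conditions.*

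*Proof.* The sequence is bounded because $\phi_0(x_n)\le\phi_n(x_n)\le\beta$. Pass to a subsequence converging to a given limiting point $a$. Each of the terms $\rho_n[\max\{g_i(x_n),0\}]^p$ and $\gamma_n|h_j(x_n)|^p$ is at most $\beta-f(x_n)$, which is bounded. Since $\rho_n,\gamma_n\to\infty$, we get $a\in C$.

For large $n$, each constraint inactive at $a$ is negative near $x_n$, so its component of $y^n$ is zero. By Theorem 4.1, it remains to check (4.1) and (4.2) at $(x_n,y^n)$ for such $n$.

In case (a), (4.1) is assumed. Since $\kappa^n_k=0$ for inactive $k$, the second sum in (4.4) vanishes on $\Phi(x_n)$. This gives (4.2).

In case (b), $\phi_n$ is, near $x_n$, a $C^1$ function of $c_0$ and the $c_k$ with $k\in K$. The partial derivatives of this outer function at the point corresponding to $x_n$ are the numbers (4.3). Proposition 3.1 gives (4.1), which shows that every $v\in\Phi(x_n)$ is also orthogonal to $\nabla c_0(x_n)$. The second assertion of the proposition now gives (4.2), with the matrices for inactive $k$ chosen arbitrarily. ∎

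Case (a) is [13, Theorem 4.2]. In that paper the iterates come from a descent method and satisfy $\phi_n(x_n)\le\phi_n(z)=f(z)$ for a fixed $z\in C$, so that $\beta\le f(z)$. This requirement appears in the proof there rather than in the statement. Some such requirement is necessary.

**Example 4.1.** Let $d=m=1$, $l=0$, $f(x)=x^2$, $g_1(x)=1-x^3$, and $p\ge2$. The linear independence condition holds throughout $C=[1,\infty)$, and $\phi_0$ is inf-compact because $\phi_0(x)\ge x^2$. For fixed $n$ we have $\phi_n(x)=\rho_n+x^2+O(|x|^3)$ near $0$. The constant sequence $x_n=0$ satisfies both (a) and (b), but its limit is infeasible. Here $\phi_n(x_n)=\rho_n\to\infty$.

**Remark 4.1.** In [13] the generalized chain rule is used to show that, for $p\ge2$, a local minimum $x_n$ of $\phi_n$ satisfies (4.4). We did not need this fact, but it too follows from (3.1). Write $\phi_n=c_0+\sum_{k\ge1}\theta_k\circ c_k$, where the $\theta_k$ are the scalar penalties. As $\delta\to0$,

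$$\theta_k(c_k(x_n)+\delta)-\theta_k(c_k(x_n))\le y^n_k\delta+\tfrac12\kappa^n_k\delta^2+o(\delta^2).$$

This is the ordinary Taylor expansion unless $p=2$, $k\le m$, and $c_k(x_n)=0$, in which case it follows from $[\max\{\delta,0\}]^2\le\delta^2$. Take for $\delta$ the increments (3.1) and substitute in $0\le\phi_n(x_n+tv)-\phi_n(x_n)$. The terms of order $t$ cancel because $\nabla\phi_n(x_n)=0$, and those of order $t^2$ give (4.4).

## 5. Appendix: Proof of Theorem 4.1

(i) *The first-order condition.* Pass to a subsequence along which $y^n/\|y^n\|$ converges to a unit vector $w$. Since $\|y^n\|\ge1$, the inactive components of $w$ vanish, and (4.1) gives

$$w_0\nabla c_0(a)+\sum_{k\in K}w_k\nabla c_k(a)=0 .$$

Linear independence forces $w_0\neq0$. As $y^n_0=1$, it follows that $y^n\to y:=w/w_0$. Thus $y$ is a multiplier with zero inactive components, and $(a,y)$ satisfies (4.1).

(ii) *The second-order condition.* By homogeneity it suffices to consider a unit vector $u\in\Phi(a)$. Put $r=|K|$ and

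$$V=\operatorname{span}\{\nabla c_k(a):k\in K\},\qquad W=V\oplus\mathbb Ru .$$

The sum is orthogonal, and $\dim W=r+1$. The $r$ homogeneous linear equations defining $\Phi(x_n)$ therefore have a unit solution $u_n\in W$. By (4.2), there are $M^n_k\in\partial^2c_k(x_n)$ with

$$\sum_{k=0}^s y^n_k\langle M^n_ku_n,u_n\rangle\ge0. \tag{5.1}$$

Along a further subsequence, $u_n\to v$ and, by Property 1, $M^n_k\to M_k\in\partial^2c_k(a)$ for every $k$. The limit $v$ is a unit vector in $W$. It is orthogonal to $V$, because $\langle\nabla c_k(x_n),u_n\rangle=0$ for $k\in K$. Hence $v=\pm u$, and (5.1) yields

$$\sum_{k=0}^s y_k\langle M_ku,u\rangle\ge0 .$$

If the matrices $M^n_k$ do not depend on the direction, extract their limits before choosing $u$. This proves the last assertion. ∎
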